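# A COMPLETE EXISTENCE CRITERION FOR VARIATIONAL RELATION PROBLEMS WITH ONE CONVEXITY CONDITION PER RELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for variational relation problems commonly assume that certain relations are closed or open, are convex in some variables, and satisfy some quantified conditions. We ask which lists of such hypotheses force a common solution. The variables range over fixed compact convex sets in locally convex spaces, each hypothesis concerns one relation, and each relation is imposed once. If every relation carries at most one convexity condition, a list forces a solution exactly when it has a finite certificate. Thus all true theorems of this form are cases of one theorem, all false ones fail on a simplex, and an algorithm distinguishes them. We deduce the valid exchanges of quantifiers and a sharp fractional form of Fan's intersection theorem. If one relation may carry two convexity conditions, the true theorems for closed relations are not even recursively enumerable.

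*Mathematics Subject Classification*: 49J53, 54H25, 03D35.

*Key words and phrases*: Variational relation problem, Sets with convex sections, Minimax theorem, Completeness, Undecidability.

## 1. Introduction

A variational relation problem asks for a point at which a relation holds for all, or for some, values of its other variables. Luc [1] proposed this model so that equilibrium problems, variational inequalities and variational inclusions could be handled by the same theorems. Balaj [2] studied three types, which differ only in their quantifiers:

(VRP 1$_a$) $\quad\exists x\ \ \forall y\in T(x)\ \ \forall z\in P(x)\ \ R(x,y,z)$;

(VRP 1$_b$) $\quad\exists x\ \ \forall y\in T(x)\ \ \exists z\in P(x)\ \ R(x,y,z)$;

(VRP 2) $\quad\ \exists x\ \ \exists z\in P(x)\ \ \forall y\in T(x)\ \ R(x,y,z)$.

Other types, systems and unifying formulations appear in [3–6]. The same few kinds of hypotheses recur throughout this theory. Here are three examples on compact convex sets, where $R^c$ is the complement of $R$.

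(a) If $R$ is closed, $R^c$ is convex in $y$ and $\forall x\,R(x,x)$, then $\exists x\,\forall y\,R(x,y)$. This is a lemma of Fan [7].

(b) If $R$ is closed and convex in $z$, and $R^c$ is convex in $y$, then $\forall y\,\exists z\,R$ implies $\exists z\,\forall y\,R$. This relative of Sion's theorem [8] leads from (VRP 1$_b$) to (VRP 2) in [2, Theorem 4.1].

(c) Suppose that $R_i(x_1,\dots,x_n)$ is open, is convex in $x_i$, and can be solved for $x_i$ whatever the other variables are. Then $R_1,\dots,R_n$ have a common solution [9].

The first two statements can be put in the form of the third. The negated conclusion is a hypothesis on $R^c$, and one shows that $R$ and $R^c$ would meet.

It is natural to ask whether the search for more general theorems has an end. Which lists of such hypotheses force a solution, and does one theorem cover them all? We prove that the answer depends on the number of convexity conditions.

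* With at most one convexity condition per relation, one theorem covers them all, and its condition is necessary and decidable (Theorem 3.1). Any finite number of quantified hypotheses is allowed, with arbitrary alternation and repeated variables.
* With two convexity conditions on one relation, no algorithmically checkable notion of finite certificate captures all the true theorems for closed relations (Theorem 5.1).

Our variables range over fixed compact convex sets in locally convex spaces. A constraint such as $z\in P(x)$ may be treated as a further relation or built into $R$, and the hypotheses then refer to the resulting relation. We do not treat hypotheses linking two relations, except for inclusions $r\subseteq R$ like those in [2, Remark 3.3(b)].

Solvability of an individual problem is characterized in [1] and [10]. Our criterion concerns lists of hypotheses, and we know of no earlier result of this kind. Its sufficiency rests on the selection argument of Browder [11]. The idea of a formal solution comes from Herbrand's theorem and unification in logic [12]; here convex combinations and certain circular definitions are also allowed. Section 5 combines the spiral configurations of Aumann and Hart [13] with Dube's encoding of words by contractions [14].

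Section 2 contains definitions and three lemmas, and Section 3 proves the criterion. Section 4 applies it to problems of arbitrary quantifier type and gives the sharp forms of (b) and (c). Section 5 treats two convexity conditions.

## 2. Preliminaries

Throughout, $X$ is a nonempty compact convex subset of a Hausdorff locally convex space. Using one set for all variables loses nothing, since several sets can be replaced by their product and the relations pulled back by projections.

Let $J$ be a nonempty finite set and $A\subseteq J$. For $F\subseteq X^J$, let $\operatorname{co}_AF$ consist of the convex combinations of points of $F$ that agree outside $A$. We call $F$ *convex in $A$* if $\operatorname{co}_AF=F$. For $A=\emptyset$ this is no restriction.

Write points as $(a,b)\in X^A\times X^{J\setminus A}$ and put $F^b=\{a:(a,b)\in F\}$. The relation with sections $\overline{\operatorname{co}}\,F^b$ is denoted by $\overline{\operatorname{co}}_AF$.

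**Definition 2.1.** A *premise* for $R\subseteq X^J$ is a sentence
$$Q_1v_1\cdots Q_sv_s\ \ R\big((v_{\pi(j)})_{j\in J}\big),$$
where $Q_k\in\{\forall,\exists\}$ and $\pi:J\to\{1,\dots,s\}$ is any map. The point $(v_{\pi(j)})_{j\in J}$ is the *outcome* of $(v_1,\dots,v_s)$. Given $A\subseteq J$, a universal position $l$ is *rough* if there is $j\notin A$ such that $\pi(j)$ is existential and $\pi(j)>l$.

For instance, in $\forall x\,\exists y\,R(x,y)$ the variable $x$ is rough exactly when $y\notin A$.

**Definition 2.2.** A *scheme* in the unknowns $x_1,\dots,x_n$ specifies, for finitely many indices $i$, a nonempty set $J_i\subseteq\{1,\dots,n\}$ and finitely many hypotheses on a relation $R_i\subseteq X^{J_i}$. Each hypothesis is either a premise or a condition "$R_i$ is convex in $A$". The scheme is *simple* if each $R_i$ has just one convexity condition, with a possibly empty set $A_i$.

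A *model* consists of a set $X$ and relations $R_i$, each closed or open, that satisfy the hypotheses. A *solution* is a point $x\in X^n$ with $x|_{J_i}\in R_i$ for all $i$.

Premises of different relations are regarded as different. In a simple scheme, roughness for a premise of $R_i$ refers to $A_i$.

**Lemma 2.1.**

(i) *If $F\subseteq X^J$ is closed, then $\overline{\operatorname{co}}_AF$ is closed and has a base of open neighborhoods that are convex in $A$.*

(ii) *If an open relation $R$ satisfies finitely many premises, it satisfies them with the existential variables restricted to some finite subset of $X$. If $R$ is also convex in $A$, it contains a closed relation that is convex in $A$ and satisfies the premises.*

*Proof.* (i) Let $U$ range over the symmetric convex open neighborhoods of $0$, and use the same letter for their powers. Suppose that $a\notin\overline{\operatorname{co}}\,F^b$. By compactness, there are $U$ and $U'\subseteq U$ such that $a\notin\overline{\operatorname{co}}\,F^b+3U$ and
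$$F^{b'}\subseteq\overline{\operatorname{co}}\,F^b+U\quad\text{for all } b'\in b+2U'.$$
Then $(a+U)\times(b+U')$ misses $\operatorname{co}_A(F+U')$, the hull being taken in the ambient space. Consequently
$$\overline{\operatorname{co}}_AF=X^J\cap\bigcap_U\operatorname{cl}\big(\operatorname{co}_A(F+U)\big).$$
This set is closed. By compactness, each of its neighborhoods contains one of the relatively open sets $X^J\cap\operatorname{co}_A(F+U)$.

(ii) Since $X$ is compact, both quantifiers preserve openness and commute with directed unions of open sets. Now $R$ is the directed union of the open sets $O$ with $\overline O\subseteq R$, and $X$ is the directed union of its finite subsets. Hence some such $O$ satisfies all the premises with existential variables in a finite set.

Put $F=\overline O$. If $R$ is convex in $A$, each $F^b$ is covered by finitely many compact convex subsets of $R^b$. Their convex hull is compact and lies in $R^b$. Thus $\overline{\operatorname{co}}_AF\subseteq R$, and this relation is closed by (i). ∎

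**Lemma 2.2.** *If a simple scheme has a model without a solution, then it has such a model with all relations open. It also has one with all relations closed and $X$ a simplex.*

*Proof.* By Lemma 2.1(ii), we may first make all relations closed. By compactness they have neighborhoods without a common solution, so Lemma 2.1(i) gives the open model.

Choose a nonempty finite set $G$ that suffices for the existential variables of all its premises. Restrict the relations to $\operatorname{co}G$ and pull them back to the simplex with vertex set $G$. Then apply Lemma 2.1(ii) again. ∎

**Lemma 2.3.** *Let $R$ be open, convex in $A$, and satisfy a premise. For each existential position $k$ there is a function $\sigma_k$ of the preceding universal variables such that:*

(i) *for all values of the universal variables, the choices $v_k=\sigma_k$ give an outcome in $R$;*

(ii) *when the rough variables are fixed, each $\sigma_k$ is continuous and takes values in a polytope contained in $X$.*

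*Proof.* Let $W_s\subseteq X^s$ be the set of tuples with outcome in $R$, and put
$$W_{k-1}=\{v\in X^{k-1}:Q_kv_k\ (v,v_k)\in W_k\}.$$
These sets are open. Let $h$ be the last existential position of the form $\pi(j)$ with $j\notin A$, or $0$ if there is none. The rough positions are the universal positions before $h$.

For $k\le h$, choose $\sigma_k$ arbitrarily, subject to staying in $W_k$. Now fix the rough variables, and thereby $v_1,\dots,v_h$. By downward induction, $W_k$ is jointly convex in the existential variables with positions in $(h,k]$.

Suppose that $k>h$ is existential and the earlier functions have been constructed. Consider $\{v_k:(v_1,\dots,v_k)\in W_k\}$ as a set-valued mapping of the non-rough universal variables before $k$. It has compact domain, nonempty convex values and open fibers. A partition of unity subordinate to finitely many fibers gives a continuous selection $\sigma_k$ with values in a polytope. ∎

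## 3. Existence of Solutions for Simple Schemes

For a nonempty finite set $V$, let $\Delta(V)$ be the simplex of probability vectors on $V$. A *play* is a premise together with entries $\mu_1,\dots,\mu_s\in\Delta(V)$ for its variables.

**Definition 3.1.** A *certificate* for a simple scheme consists of a nonempty finite set $V$, a function $\tau:V\to\{0,1,2,\dots\}$, a point $x\in\Delta(V)^n$ and finitely many plays, with the following properties.

(C1) Every existential entry is a vertex. Two occurrences of one vertex as an existential entry have the same premise, the same position and the same preceding universal entries.

(C2) If a universal entry $\mu_l$ precedes an existential entry $\omega$ in a play, then $\tau(\omega')\le\tau(\omega)$ for all $\omega'\in\operatorname{supp}\mu_l$. The inequality is strict if $l$ is rough.

(C3) For every $i$, we have $x|_{J_i}\in\operatorname{co}_{A_i}F_i$, where $F_i$ is the set of outcomes of the plays belonging to $R_i$.

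A vertex stands for a point supplied by a premise, and $\tau$ is the time at which this point is chosen. A point may depend on itself, but not through a rough variable.

**Example 1.** Take the premises $\forall x\,\exists y\,R_1(x,y)$ and $\forall v\,R_2(v,v)$, with $R_1$ convex in $y$. A single vertex gives a certificate. With $R_2$ the diagonal and $R_1$ closed, the theorem below becomes the Kakutani–Fan–Glicksberg theorem. If convexity is dropped, then $x$ is rough and (C2) would require $\tau(\omega)<\tau(\omega)$.

**Theorem 3.1.** *For a simple scheme the following are equivalent:*

(i) *every model has a solution;*

(ii) *every model consisting of closed relations on a simplex has a solution;*

(iii) *the scheme has a certificate.*

*If the premises contain $N$ quantifiers in all, the certificate can be chosen with at most $1+N2^{N^2}$ vertices and at most that many plays. There is an algorithm that decides whether these conditions hold.*

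*Proof.* Conditions (i) and (ii) are equivalent by Lemma 2.2. If some relation has no premise, all three conditions fail, so we exclude this case.

**(iii) implies (i).** By Lemma 2.2, it suffices to treat open relations. Fix the functions of Lemma 2.3 for every premise. We seek an affine map $\xi:\Delta(V)\to X$ such that
$$\xi(\omega)=\sigma_k\big((\xi(\mu_l))_{l<k,\ l\text{ universal}}\big)\tag{1}$$
whenever $\omega$ is the existential entry in position $k$ of a play. By (C1), each vertex has at most one equation. Assign arbitrary values to the vertices with none.

Suppose that the equations with $\tau(\omega)<t$ have been solved. By (C2), those with $\tau(\omega)=t$ involve no later vertices, and their rough arguments are already known. Their right-hand sides therefore define a continuous self-map of a product of polytopes. Brouwer's theorem solves them.

By induction we obtain $\xi$. By (1), it sends every point of $F_i$ into $R_i$. Condition (C3) and convexity in $A_i$ show that $(\xi(x_1),\dots,\xi(x_n))$ is a solution.

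**(i) implies (iii).** We construct a model in which every solution yields a certificate.

*Step 1. A closed way to avoid atoms.* Let $K=\{0,1\}^{\mathbb N}$. Let $\Theta$ be the set of nonnegative measures on $K$ of mass at most one, with the weak* topology. Write $I_q(\kappa)$ for the set of sequences sharing their first $q$ terms with $\kappa$. Say that $\kappa$ *avoids* $\theta\in\Theta$ if
$$\theta(I_q(\kappa))\le2^{-q}\quad\text{for all }q.$$
This is a closed condition on $(\theta,\kappa)$, because the sets $I_q(\kappa)$ are open and closed. It implies $\theta(\{\kappa\})=0$. Every $\theta$ is avoided by some $\kappa$, found by repeatedly choosing a half of least measure.

*Step 2. The model.* For a premise $p$ and an existential position $k$, let $U(p,k)$ be the set of universal positions before $k$. Let $\Omega$ be the disjoint union of a point $*$ and the compact metrizable spaces
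$$\Omega_{p,k}=(\Theta\times K)^{U(p,k)}.$$
Define a continuous map $\theta:\Omega\to\Theta$ by $\theta(*)=0$ and
$$\theta\big((\theta_l,\kappa_l)_l\big)=\frac1{2N}\sum_l(\theta_l+\delta_{\kappa_l}).\tag{2}$$
Let $X$ be the set of probability measures on $\Omega$, with the weak* topology. For $\mu\in X$ put $\theta(\mu)=\int\theta(\omega)\,d\mu(\omega)$.

A *marked play* of $p$ consists of $\mu_1,\dots,\mu_s\in X$ and a *mark* $\kappa_l\in K$ for each universal position $l$, such that:

* $\kappa_l$ avoids $\theta(\mu_l)$;
* for existential $k$, the measure $\mu_k$ is the unit mass at $(\theta(\mu_l),\kappa_l)_{l\in U(p,k)}\in\Omega_{p,k}$.

The marked plays of the premises of $R_i$ form a compact space $M_i$. Their outcomes form a closed relation, which satisfies these premises by Step 1. Let $R_i$ be its $\overline{\operatorname{co}}_{A_i}$-hull. By Lemma 2.1(i), this defines a model with closed relations.

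By (i), the model has a solution $x$. Let $M_i'\subseteq M_i$ consist of the marked plays whose outcomes agree with $x$ on $J_i\setminus A_i$. The closed convex hull of the outcomes of $M_i'$ consists of their barycenters. Hence some probability measure $\lambda_i$ on $M_i'$ has mean outcome $x|_{J_i}$.

*Step 3. Only finitely many rough marks occur.* Suppose that a premise $p$ of $R_i$ has rough positions. They all precede some existential position $h=\pi(j)$ with $j\notin A_i$. Every marked play of $p$ in $M_i'$ has $\mu_h=x_j$. The point carrying $\mu_h$ records the marks of all rough positions, so these marks are the same for all such plays.

Thus the set $D$ of all marks at rough positions, in all the spaces $M_i'$, has at most $N$ elements. For a measure $\nu$ on $K$, put
$$D(\nu)=\{\kappa\in D:\nu(\{\kappa\})>0\}.$$
Call $D(\theta+\delta_\kappa)$ the *code* of a pair $(\theta,\kappa)$. Replacing every pair by its code defines a Borel map
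$$c:\Omega\to V:=\{*\}\sqcup\bigsqcup_{p,k}(2^D)^{U(p,k)}.$$
For a vertex of $V$, let $\tau$ be the size of the union of its codes, with $\tau(*)=0$. By (2),
$$\tau(c(\omega))=|D(\theta(\omega))|.\tag{3}$$

*Step 4. Averaging.* The *type* of a marked play consists of its premise and its codes $\gamma_l=D(\theta(\mu_l)+\delta_{\kappa_l})$. For each type of positive $\lambda_i$-measure we define a play in $\Delta(V)$.

* At an existential position $k$, take the vertex $c_*\mu_k$. It depends only on the type.
* At a universal position $l$, take the conditional mean of $c_*\mu_l$, given the premise and the codes at all universal positions up to and including $l$.

We claim that these plays, with $\tau$ and the point $(c_*x_1,\dots,c_*x_n)$, form a certificate.

An existential vertex records its premise, its position and all preceding codes. These determine the preceding universal entries, so (C1) holds.

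Consider a marked play in $M_i'$ and a universal position $l$. If $\kappa\in D\setminus D(\theta(\mu_l))$, then $\theta(\omega)(\{\kappa\})=0$ for $\mu_l$-almost every $\omega$. By (3), all vertices in the support of $c_*\mu_l$ therefore satisfy
$$\tau\le|D(\theta(\mu_l))|\le|\gamma_l|.$$
If $l$ is rough, the second inequality is strict, since $\kappa_l$ belongs to $D$ and avoids $\theta(\mu_l)$. The resulting bounds in terms of $|\gamma_l|$ survive averaging over plays with the same $\gamma_l$. Every later existential vertex has $\tau\ge|\gamma_l|$. This proves (C2).

Finally, weight each type by its $\lambda_i$-measure. Conditional averaging preserves means, so the weighted mean of the outcomes is $(c_*x_j)_{j\in J_i}$. For $j\in J_i\setminus A_i$, every outcome has the entry $c_*x_j$, by the definition of $M_i'$. Hence (C3) holds.

The size bounds follow from $|D|\le N$, and $\tau$ takes values at most $N$. There are thus finitely many choices for the combinatorial data. For each choice, (C1)–(C3) are polynomial conditions on finitely many real entries and weights. Their solvability is decidable by Tarski's theorem [15]. ∎

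**Remark 3.1.** For open relations, the proof that a certificate gives a solution works in every Hausdorff topological vector space.

## 4. Existence of Solutions to Problems of Arbitrary Type

Let $Q^i y^i$, for $i=1,\dots,m$, be arbitrary strings of quantifiers over disjoint, possibly empty, lists of variables $y^i$. Consider the problem

(VRP) Find $\bar x\in X^n$ such that $Q^iy^i\ R_i(\bar x,y^i)$ holds for every $i$.

It includes the three types of [2] with constant $T$ and $P$, as well as systems of them. Fix sets of variables $A_i$ and $B_i$, where $B_i$ consists of variables of $y^i$, and consider these hypotheses.

(H1) $R_i$ is closed and $R_i^c$ is convex in $B_i$.

(H2) $R_i$ contains a closed relation $r_i$ that is convex in $A_i$ and satisfies a given finite list of premises.

The *associated scheme* has unknowns $x,y^1,\dots,y^m$ and relations $r_i(x,y^i)$ and $S_i(x,y^i)$. The hypotheses on $r_i$ are those in (H2). The relation $S_i$ is convex in $B_i$ and has the single premise
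$$\forall x\ \overline Q{}^{\,i}y^i\ S_i(x,y^i),$$
where $\overline Q{}^{\,i}$ is obtained from $Q^i$ by interchanging $\forall$ and $\exists$.

**Theorem 4.1.** *Problem (VRP) has a solution for all data satisfying (H1) and (H2) if and only if the associated scheme has a certificate.*

*Proof.* Suppose there is a certificate. Let $Z_i$ be the closed set of points satisfying the $i$th requirement. If $\bigcap Z_i=\emptyset$, choose open sets $O_i\supseteq Z_i$ with empty intersection. Let $S_i(x,y^i)$ hold when $x\in O_i$ or $R_i(x,y^i)$ fails. This relation is open, is convex in $B_i$, and satisfies its premise. By Theorem 3.1, all the $r_i$ and $S_i$ have a common solution. Since $r_i\subseteq R_i$, its component $x$ lies in every $O_i$, a contradiction.

Suppose there is no certificate, and take closed relations $r_i,S_i$ forming a model without a solution. By Lemma 2.1(i), there are open relations $S_i'\supseteq S_i$, convex in $B_i$, such that the $r_i$ and $\overline{S_i'}$ still have no common solution. Let $C_i$ be the projection of $r_i\cap\overline{S_i'}$ to $X^n$. These sets are closed. Their intersection is empty because the lists $y^i$ are disjoint.

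Define $R_i$ by
$$R_i^c=\{(x,y^i)\in S_i':x\notin C_i\}.$$
Then (H1) and (H2) hold, and the $i$th requirement fails outside $C_i$. So (VRP) has no solution. ∎

**Example 2.** Let $R(x,y,z)$ be closed and convex in $z$, let $R^c$ be convex in $y$, and assume $\forall x\,\exists z\,R(x,x,z)$. Take two vertices $\eta,\zeta$, put $x=y=\eta$ and $z=\zeta$, and let $\tau=0$. This is a certificate for $\exists x\,\exists z\,\forall y\,R(x,y,z)$, that is, for (VRP 2).

**Remark 4.1.** If one requires $r_i=R_i$, the criterion remains sufficient, but we do not claim that it is always necessary. For exchanges of quantifiers the next result gives the exact answer with a single relation and any number of convexity conditions.

Declare each variable of $R$ universal or existential. Let $Q$ and $Q'$ quantify the variables accordingly, in two orders. A universal variable $y$ and an existential variable $z$ form an *inverted pair* if $y$ precedes $z$ in $Q$ and follows it in $Q'$.

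**Theorem 4.2.** *Let $\mathcal A$ and $\mathcal B$ be families of sets of variables. The following are equivalent:*

(i) *$QR$ implies $Q'R$ for every closed relation $R$ such that $R$ is convex in each member of $\mathcal A$ and $R^c$ is convex in each member of $\mathcal B$;*

(ii) *for every inverted pair $(y,z)$, the existential variables after $y$ in $Q$ lie in one member of $\mathcal A$, and the universal variables after $z$ in $Q'$ lie in one member of $\mathcal B$.*

*Proof.* Assume (ii). The sets of existential variables occurring there are nested; let $A$ be the largest. Define $B$ likewise, and take both empty if there is no inverted pair. If $QR$ holds and $Q'R$ fails, then $R$ and $R^c$ form a model of a simple scheme with convexity sets $A,B$ and premises $QR$ and $\overline{Q'}R^c$. This model has no solution, so it suffices to find a certificate.

Take one vertex for each variable and one play for each premise, each variable being assigned its own vertex. Conditions (C1) and (C3) hold. Draw an arrow $y\to z$ when $y$ precedes $z$ in $Q$, and an arrow $z\to y$ when $z$ precedes $y$ in $Q'$. Let $\tau(\omega)$ count the vertices from which $\omega$ can be reached, including itself. Then $\tau$ is nondecreasing along arrows, and increases along every arrow not lying on a cycle.

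On a cycle, let $y_0$ be the universal variable that comes first in $Q$, and consider the part $y'\to z\to y_0$ of the cycle. The pair $(y_0,z)$ is inverted. Hence no universal variable on the cycle is rough in the first premise. Symmetrically, no existential variable on the cycle is rough in the second. This proves (C2), and (i) follows.

For the converse take $X=[0,1]$ and an inverted pair $(y,z)$ violating (ii).

Suppose first that the set $E$ of existential variables after $y$ in $Q$ lies in no member of $\mathcal A$. Let $R$ hold when all variables in $E$ equal $0$ and $y\le\frac12$, or when all equal $1$ and $y\ge\frac12$. It is convex in every set omitting a variable of $E$. It consists of halves of two disjoint faces of the cube, so its complement is convex. Clearly $QR$ holds. But $Q'R$ fails: take $y=1$ if $z=0$, and $y=0$ otherwise.

Suppose next that the set $U$ of universal variables after $z$ in $Q'$ lies in no member of $\mathcal B$. Let $t$ be their sum, and define the convex relation $R$ by
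$$2-3z\le6t\le6|U|+1-3z.$$
Failure of the first inequality forces all variables in $U$ below $\frac13$, and failure of the second forces them above $\frac23$. So $R^c$ is convex in every set omitting one of them. The choice $z=1$ for $y\le\frac12$, and $z=0$ otherwise, proves $QR$. To refute $Q'R$, set all variables in $U$ to $0$ if $z<\frac23$, and to $1$ otherwise. ∎

With several premises, certificates give theorems in which relations share the variables fractionally. The weights below resemble Shapley's balancing weights [16].

**Theorem 4.3.** *For $i=1,\dots,m$, let $\mathcal H_i$ be a family of subsets of $A_i\subseteq\{1,\dots,n\}$. Consider relations $R_i\subseteq X^n$, each closed or open, such that $R_i$ is convex in $A_i$ and*
$$\forall(x_j)_{j\notin E}\ \exists(x_j)_{j\in E}\ R_i(x)\qquad\text{for every }E\in\mathcal H_i.$$
*All such families of relations have a common point if and only if there are $\lambda_{iE}\ge0$ with*
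$$\sum_{E\in\mathcal H_i}\lambda_{iE}=1\ \text{ for all }i,\qquad\sum_i\sum_{E\in\mathcal H_i,\ E\ni j}\lambda_{iE}\le1\ \text{ for all }j.\tag{4}$$

*Proof.* Given a certificate, let $\lambda_{iE}$ be the total weight in (C3) of the plays of the premise $(i,E)$. For $j\in E$, the vector $x_j$ gives mass at least $\lambda_{iE}$ to the existential vertices of this premise. These sets of vertices are disjoint by (C1), so (4) holds.

Conversely, assume (4). Take a vertex $*$ and vertices $\omega_{iEj}$ for $j\in E\in\mathcal H_i$. Put
$$m_{ij}=\sum_{E\ni j}\lambda_{iE}\,\omega_{iEj},$$
and let $|m_{ij}|$ be its mass. Let $x_j$ be $\sum_im_{ij}$, with the remaining mass placed on $*$.

For each $(i,E)$ of positive weight, take the play with entry $\omega_{iEj}$ for $j\in E$ and entry $(x_j-m_{ij})/(1-|m_{ij}|)$ for $j\notin E$. For fixed $i$, the outcomes agree with $x$ outside $A_i$ and have weighted mean $x$. No position is rough, so $\tau=0$ completes a certificate. ∎

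**Example 3.** Statement (c) of the Introduction is the case $\mathcal H_i=\{\{i\}\}$. Now take $A_1=A_2=\{1,2,3,4\}$, $A_3=\{5\}$ and
$$\mathcal H_1=\{\{1,2\},\{3,4\}\},\quad\mathcal H_2=\{\{1,3\},\{2,4\}\},\quad\mathcal H_3=\{\{5\}\}.$$
One cannot choose disjoint sets from these families, as Fan's theorem would require. The weights $\frac12$ on $\mathcal H_1$ and $\mathcal H_2$ nevertheless give a common solution.

## 5. Schemes with Two Convexity Conditions

An instance of the *infinite Post correspondence problem* is a list of pairs of nonempty words $(\alpha_k,\beta_k)$, $k=1,\dots,m$. It is *solvable* if
$$\alpha_{k_1}\alpha_{k_2}\cdots=\beta_{k_1}\beta_{k_2}\cdots$$
for some infinite sequence of indices. Solvability is undecidable [17, 18]. By König's lemma the unsolvable instances are recursively enumerable, so the solvable ones are not.

**Theorem 5.1.** *From each instance one can compute a scheme in which one relation has two convexity conditions, on disjoint sets of variables, and every other relation has at most one, such that:*

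(i) *if the instance is solvable, every model with closed relations has a solution;*

(ii) *otherwise, some model with closed relations on a real interval has no solution.*

*Hence the schemes of this form that guarantee a solution for closed relations are not recursively enumerable.*

We need a geometric construction. Let $S=[0,1]^2$. Let $\varphi_k,\psi_k$, for $k=1,\dots,m$, be homotheties with ratios in $(0,1)$ and centers in $S$. Assume that the sets $\varphi_k(S)$ are pairwise disjoint, and likewise the sets $\psi_k(S)$. For an infinite sequence $\mathbf k$ of indices, put
$$u(\mathbf k)=\lim_{l}\varphi_{k_1}\cdots\varphi_{k_l}(0),\qquad v(\mathbf k)=\lim_l\psi_{k_1}\cdots\psi_{k_l}(0).$$
Both maps are continuous and injective.

Let $W=\mathbb R^{2m}\times\mathbb R^2$, and call the first component of a point its *tag*. Let $e_k,f_k$ be the standard basis vectors of $\mathbb R^{2m}$. The *nodes* are
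$$t_{k0}=t_{k3}=0,\qquad t_{k1}=e_k,\qquad t_{k2}=e_k+f_k.$$
Write the ratio of $\varphi_k$ as $\rho_{k1}\rho_{k2}\rho_{k3}$, with factors in $(0,1)$, and put
$$a_{ks}=\Big(\frac{t_{ks}-\rho_{ks}t_{k,s-1}}{1-\rho_{ks}},\ \text{center of }\varphi_k\Big),\qquad s=1,2,3.$$
Define $b_{ks}$ from $\psi_k$ in the same way. Let $\Sigma\subseteq W\times W$ consist of the points $((0,u(\mathbf k)),(0,v(\mathbf k)))$.

Let $F$ be the finite set consisting of the point of $\Sigma$ with $\mathbf k=(1,1,\dots)$ and all points
$$\big(a_{ks},(t_{k,s-1},w)\big),\qquad\big((t_{ks},w),b_{ks}\big),\tag{5}$$
where $w$ is a corner of $S$. A subset of $W\times W$ is *biconvex* if it is convex in each factor separately.

**Lemma 5.1.** *Every closed biconvex set containing $F$ contains $\Sigma$. There is a compact biconvex set $C\supseteq F$ whose points with both tags zero are exactly those of $\Sigma$. It can be chosen to depend continuously on the centers and the factors of the ratios.*

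*Proof.* Given $k$ and $\mathbf k$, put
$$p_0=(0,u(\mathbf k)),\qquad p_s=\rho_{ks}p_{s-1}+(1-\rho_{ks})a_{ks}.$$
Then $p_s$ has tag $t_{ks}$, and $p_3=(0,u(k\mathbf k))$. Define $q_s$ similarly from $v$ and $b_{ks}$. Consider the path
$$(p_0,q_0),\ (p_1,q_0),\ (p_1,q_1),\ (p_2,q_1),\ (p_2,q_2),\ (p_3,q_2),\ (p_3,q_3).\tag{6}$$

A biconvex set containing $F$ contains the points (5) for all $w\in S$. Each step of (6) moves in one factor towards such a point. So if the set contains the point of $\Sigma$ indexed by $\mathbf k$, it contains the one indexed by $k\mathbf k$. Sequences ending in ones are dense, which proves the first assertion.

For a node $g$, put
$$A(g)=\operatorname{co}\{a_{ks}:t_{k,s-1}=g\},\qquad B(g)=\operatorname{co}\{b_{ks}:t_{ks}=g\}.$$
Let $C$ be the union, over all nodes $g$, all $w\in S$ and all $k,\mathbf k,s$, of the *horizontal pieces*
$$A(g)\times\{(g,w)\},\qquad\operatorname{co}\big(\{p_{s-1}\}\cup A(t_{k,s-1})\big)\times\{q_{s-1}\},$$
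and the *vertical pieces*
$$\{(g,w)\}\times B(g),\qquad\{p_s\}\times\operatorname{co}\big(\{q_{s-1}\}\cup B(t_{ks})\big).$$
This set contains $F$. It is the image of a fixed compact space under a map that is jointly continuous with the parameters.

In each piece, the tags of the points generating the convex hull are affinely independent. The only points of a piece whose two tags are both nodes are points of the paths (6). This proves the assertion about zero tags. Every point of a path lies in both a horizontal and a vertical piece, since the initial point of each path is the final point of another, and conversely.

It remains to prove biconvexity. Fix $q$ and consider $\{p:(p,q)\in C\}$.

Suppose first that the tag of $q$ is a node. By the preceding observation, the section is the union of the horizontal pieces at $q$. Since $v$ is injective, $q_{s-1}$ determines $p_{s-1}$. Thus these pieces are nested, and the section is convex.

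Now suppose that the tag of $q$ is not a node and the section is nonempty. Only vertical pieces contribute. According as $p$ has tag $e_k$, $e_k+f_k$ or $0$, the tag of $q$ lies in
$$\mathbb Re_k,\qquad e_k+\mathbb Rf_k,\qquad\text{or}\qquad\operatorname{span}\{e_l+f_l:1\le l\le m\}.$$
Any two of these sets meet only in nodes, so $q$ determines the tag $g$ of $p$. If $q\in B(g)$, the section is $\{g\}\times S$. Otherwise it is a single point, as the following cases show.

* If $g\ne0$, then $g$ determines $k$ and $s$. The tag of $q$ determines its barycentric coordinates in the piece, and the coefficient of $q_{s-1}$ is positive. Hence $q$ determines $q_{s-1}$, then $\mathbf k$, and then $p$.
* If $g=0$ and the tag of $q$ has a positive coefficient at some $e_k+f_k$, this identifies $k$, and the same argument applies.
* If $g=0$ and no coefficient is positive, then $q\in\operatorname{co}(\{q_3\}\cup B(0))$. Barycentric coordinates now determine $q_3$, and $q_3$ determines $p_3$.

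Sections with $p$ fixed are treated in the same way. If the tag of $p$ is a node, use the fact that $p_s$ determines $q_{s-1}$. Otherwise the relevant sets of tags are $\operatorname{span}\{e_l\}$, $e_k+\mathbb Rf_k$ and $\mathbb R(e_k+f_k)$. They identify the tag $g$ of $q$. Either $p\in A(g)$ and the section is $\{g\}\times S$, or $p$ determines $p_{s-1}$ and hence $q=q_{s-1}$. ∎

*Proof of Theorem 5.1.* Identify the letters with digits $1,\dots,d$, and choose a base $b>2\max(m,d)+1$ that is a perfect cube. Put
$$\varphi_k(w)=b^{-|\alpha_k|}w+(0.\alpha_k,\ 2k/b),\qquad\psi_k(w)=b^{-|\beta_k|}w+(0.\beta_k,\ 2k/b),$$
with expansions in base $b$. These maps satisfy the assumptions above. Split each ratio into three equal factors, so that $F$ has rational coordinates. The instance is solvable exactly when $u(\mathbf k)$ and $v(\mathbf k)$ have the same first coordinate for some $\mathbf k$.

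Choose a rational arithmetic progression $\gamma_0<\dots<\gamma_N$ containing $0=\gamma_{l_0}$, $1$ and all coordinates of the points of $F$. The unknowns of the scheme are
$$c=(c_0,\dots,c_N),\qquad c_1',\dots,c_{N-1}',$$
and two lists $p,q$, each with one unknown for each coordinate of $W$. Let $F(c)$ be obtained from $F$ by replacing every coordinate $\gamma_l$ by $c_l$. The relations and their hypotheses are as follows.

* $R(c,p,q)$ is convex in $p$ and convex in $q$. For each point of $F$, a universal premise says that $R$ holds, for all $c$, at the corresponding point of $F(c)$.
* $L(c,p,q)$ has one universal premise. It says that $L$ holds whenever all tag unknowns equal $c_{l_0}$ and the first of the two remaining unknowns of $p$ equals that of $q$.
* $P(c_0,c_N)$ has the premise $\exists y\,\exists z\,P(y,z)$.
* For $0<l<N$, the relation $M_l(c_{l-1},c_{l+1},c_l,c_l')$ is jointly convex in its last two variables. Its premises are $\forall y\,\forall z\,M_l(y,z,y,z)$ and $\forall y\,\forall z\,M_l(y,z,z,y)$.
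* For $0<l<N$, the relation $E_l(c_l,c_l')$ has the premise $\forall y\,E_l(y,y)$.

(i) In a model with closed relations, choose an affine map $\xi:[\gamma_0,\gamma_N]\to X$ whose endpoint values satisfy $P$. Put $c_l=\xi(\gamma_l)$ and $c_l'=c_l$. Then all $E_l$ hold, and all $M_l$ hold by convexity. The real points $(p,q)$ for which $R(c,\xi(p),\xi(q))$ holds, with $\xi$ applied coordinatewise, form a closed biconvex set containing $F$. By Lemma 5.1 it contains $\Sigma$. The point indexed by a solution of the instance also satisfies $L$.

(ii) Take $X=[\gamma_0,\gamma_N]$ and $P=\{(\gamma_0,\gamma_N)\}$. Let $M_l$ be the equation $c_{l-1}+c_{l+1}=c_l+c_l'$, and let $E_l$ and $L$ hold exactly where their premises require. These relations force $c=\gamma$.

To define $R$, observe that the tags of $a_{k1},a_{k2},a_{k3}$ have the forms
$$\lambda e_k,\qquad e_k+\lambda'f_k,\qquad-\lambda''(e_k+f_k),$$
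with $\l,\lambda'>1$ replaced, for each $k$, by its own pair of numbers $\lambda,\lambda'>1$, and with $\lambda''>0$. The same holds for the $b_{ks}$. These forms are preserved when a strictly increasing map fixing $0$ and $1$ is applied to all coordinates.

Hence, for small $\delta$ and $|c-\gamma|\le\delta$, the set $F(c)$ is an affinely rescaled instance of the same construction, with nearby centers and factors. Disjointness of the images of $S$ persists. Lemma 5.1 gives compact biconvex sets $C(c)\supseteq F(c)$, depending continuously on $c$, with $C(\gamma)=C$.

Let $R(c,p,q)$ hold when $|c-\gamma|\ge\delta$, or when $|c-\gamma|\le\delta$ and $(p,q)\in C(c)$. This relation is closed and satisfies its hypotheses. A solution of the model would give a point of $C$ with zero tags, hence a point of $\Sigma$, at which $u$ and $v$ have equal first coordinates. The instance would then be solvable, a contradiction. ∎

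**Remark 5.1.** If finite certificates of any kind can be checked by an algorithm, then the schemes possessing one can be enumerated. So no criterion of this kind extends Theorem 3.1 to all closed models of schemes with two convexity conditions.
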